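\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}}

\title{Sparsifying Suprema of Gaussian Processes at All Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

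\begin{document}
\maketitle

\begin{abstract}
Let $\{\bX_t\}_{t\in T}$ be a centered Gaussian process. Let $N(T,\eps)$ be the least size of a set $S\subseteq T$ for which some shifted maximum $\max_{s\in S}\{\bX_s+c_s\}$ approximates $\sup_t\bX_t$ in $L^1$ with error $\eps\cdot\E[\sup_t\bX_t]$. De, Nadimpalli, O'Donnell and Servedio proved that $N(T,\eps)\le 2^{2^{O(1/\eps)}}$, and Nadimpalli improved this to $\sup_\eps \eps\sqrt{\log N(T,\eps)}=O(1)$. We prove the stronger inequality
\[
\int_0^\infty\sqrt{\log N(T,\eps)}\,d\eps=O(1),
\]
and show that, up to constants, it is the only restriction on how large the function $N(T,\cdot)$ can be. We also obtain the corresponding characterization in $L^p$ for every $1\le p<\infty$. The theorem and its proof have three consequences:
\begin{itemize}
\item \textbf{Smaller Sparsifiers:} Every process has sparsifiers of size $\exp(o(1/\eps^2))$ as $\eps\to0$, and of size $\exp(O(1/(\eps^2\log^2(1/\eps))))$ at $99\%$ of dyadic scales.
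\item \textbf{Sparsification by Sampling:} The integral bound is attained by independent samples of the location of the maximum.
\item \textbf{Non-Centered Processes:} The bound holds for arbitrary means, with $\E[\sup_t\bX_t]$ replaced by the smaller expected value of the noise at the maximizer.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

A sparsification theorem replaces a large object by a small one that behaves in nearly the same way, and it quantifies the trade-off between size and accuracy. Usually one fixes the accuracy and then asks for the worst object. One can ask for more: fix the object, and describe its entire trade-off curve. This paper determines how large that curve can be when the object is the supremum of a Gaussian process.

\paragraph{Background: Sparsifiers for Gaussian Suprema.}
Let $T\subset\R^n$ be a bounded set with at least two points, let $\bg\sim N(0,I_n)$, and put $\bX_t:=t\cdot\bg$. The \emph{Gaussian width} of $T$ is $w(T):=\E[\sup_{t\in T}\bX_t]$. For $1\le p<\infty$, let $N_p(T,\eps)$ be the least size of a nonempty set $S\subseteq T$ that admits real shifts $\{c_s\}_{s\in S}$ with
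\[
\Big\|\sup_{t\in T}\bX_t-\max_{s\in S}\{\bX_s+c_s\}\Big\|_{L^p}\le\eps\cdot w(T).
\]
De, Nadimpalli, O'Donnell and Servedio~\cite{DNOS} discovered that this number has a bound depending on neither $T$ nor $n$, namely $N_1(T,\eps)\le2^{2^{O(1/\eps)}}$. Nadimpalli~\cite{Nad} then proved
\begin{equation}\label{eq:nad}
N_1(T,\eps)\le N_2(T,\eps)\le\exp(O(1/\eps^2)).
\end{equation}
He also constructed, for each small $\eps$, a set $T_\eps$ for which \eqref{eq:nad} is tight at that $\eps$.

\paragraph{This Work: An Entropy Integral.}
The bound \eqref{eq:nad} has the form of Sudakov's inequality. Our main result strengthens it to a bound on the whole Dudley-type integral.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that every bounded $T\subset\R^n$ with $w(T)>0$ satisfies
\begin{equation}\label{eq:main}
\int_0^\infty\sqrt{\log N_1(T,\eps)}\,d\eps\le C.
\end{equation}
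More generally, for each $1\le p<\infty$ there is a constant $C_p$, depending only on $p$, such that
\begin{equation}\label{eq:mainp}
\int_0^\infty\big(\eps^2\log N_p(T,\eps)\big)^{p/2}\,\frac{d\eps}{\eps}\le C_p.
\end{equation}
The same bounds hold for every separable centered Gaussian process with $0<\E[\sup_t\bX_t]<\infty$.
\end{theorem}

Since $N_p(T,\cdot)$ is non-increasing, the integral in \eqref{eq:mainp} is at least $\frac1p(\eps^2\log N_p(T,\eps))^{p/2}$ for every $\eps$. Thus Theorem~\ref{thm:main} contains \eqref{eq:nad}. In effect, \eqref{eq:nad} bounds each of the numbers $2^{-j}\sqrt{\log N_1(T,2^{-j})}$ by a constant, and \eqref{eq:main} bounds their sum by a constant.

Our second result says that every curve permitted by Theorem~\ref{thm:main} is reached by some process.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $1\le p<\infty$, and let $k:(0,\infty)\to[0,\infty)$ be non-increasing with $\int_0^\infty(\eps^2k(\eps))^{p/2}\,d\eps/\eps\le1$. Then there is a separable centered Gaussian process $\{\bX_t\}_{t\in T}$ with $0<w(T)<\infty$ such that
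\[
\log N_p(T,c\eps)\ge k(\eps)\qquad\text{for all $\eps$ with }k(\eps)\ge1.
\]
If $k$ is bounded, then $T$ can be taken to be a bounded subset of some $\R^n$.
\end{theorem}

We describe applications in Section~\ref{sec:apps}, outline the proofs in Section~\ref{sec:tech}, and give context in Sections~\ref{sec:disc} and~\ref{sec:rel}.

\subsection{Applications of Theorem~\ref{thm:main} and Its Proof}\label{sec:apps}

\subsubsection{Going Below $\exp(1/\eps^2)$}

No single process can be as hard as \eqref{eq:nad} allows at more than a bounded number of scales. Quantitatively:

\begin{corollary}\label{cor:scales}
(a) For every bounded $T\subset\R^n$ with $w(T)>0$ and every $m\ge1$, at least $99\%$ of the values $\eps\in\{2^{-1},\dots,2^{-m}\}$ satisfy
\[
\log N_1(T,\eps)\le\frac{C'}{m^2\eps^2}\le\frac{C'}{\eps^2\log^2(1/\eps)},
\]
where $C'$ is a universal constant.

(b) For every process as in Theorem~\ref{thm:main} and every $1\le p<\infty$, we have $\log N_p(T,\eps)=o(1/\eps^2)$ as $\eps\to0$.
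\end{corollary}

\subsubsection{Sparsification by Sampling}

The set $S$ can be chosen without constructing a net or a chaining of $T$. It is enough to run the process repeatedly and record where the maximum occurs.

\begin{theorem}\label{thm:sampling}
Let $T\subset\R^n$ be compact with $w(T)>0$, and let $\bt_1,\bt_2,\dots$ be independent copies of $\arg\max_{t\in T}\bX_t$. Let $\boldsymbol N(\eps)$ be the least $N$ such that $\{\bt_1,\dots,\bt_N\}$ admits shifts with $L^1$ error at most $\eps\cdot w(T)$. Then $\E\int_0^\infty\sqrt{\log\boldsymbol N(\eps)}\,d\eps$ is at most a universal constant.
\end{theorem}

\subsubsection{Non-Centered Processes}

Let $\{m_t\}_{t\in T}$ be real numbers that are bounded above, and define
\begin{equation}\label{eq:f}
f(x):=\sup_{t\in T}\{t\cdot x+m_t\},\qquad I(f):=\E[\bg\cdot\nabla f(\bg)].
\end{equation}
Since $\nabla f(\bg)$ is the maximizer, $I(f)$ is the expected noise at the maximizer. We always have $0\le I(f)\le w(T)$, and $I(f)=w(T)$ when all the $m_t$ are zero.

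\begin{theorem}\label{thm:noncentered}
Let $T\subset\R^n$ be bounded and let $f$ be as in \eqref{eq:f}. Let $N(f,\delta)$ be the least size of a set $S\subseteq T$ that admits shifts with $\E|f(\bg)-\max_{s\in S}\{\bX_s+c_s\}|\le\delta$. Then, for a universal constant $C$,
\[
\int_0^\infty\sqrt{\log N(f,\delta)}\,d\delta\le C\cdot I(f).
\]
In particular, $\exp(O(1/\eps^2))$ points give error $\eps\cdot I(f)$.
\end{theorem}

The ratio $I(f)/w(T)$ can be arbitrarily small. For example, let $\bY=\sup_t\bX_t$, and adjoin the index $0$ with mean $\theta>0$. The theorem approximates $\max\{\bY,\theta\}$ with error $\eps\cdot\E[\bY\one_{\bY>\theta}]$ using $\exp(O(1/\eps^2))$ points, however rare the event $\bY>\theta$ is.

\subsection{Techniques}\label{sec:tech}

Normalize $w(T)=1$. Nadimpalli proves \eqref{eq:nad} by showing that every $\eps$-net of $T$ admits shifts with error $\eps$. Covering numbers cannot yield \eqref{eq:main}, because Dudley's bound is not reversible. For the classical example $T=\{e_i/\sqrt{\log(i+1)}:i\le n\}$, the width is $\Theta(1)$ while the entropy integral of the covering numbers has order $\log\log n$.

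\paragraph{Covering the Maximizer on Average.}
Let $\bt$ be the location of the maximum. We show that \emph{every} finite set $S$ admits shifts with $L^1$ error $O(\E[\dist(\bt,S)])$, and likewise in $L^p$ (Theorem~\ref{thm:quant}). So $S$ only has to be near $\bt$ on average. The majorizing measures theorem supplies sets $S_h$ of size $2^{2^h}$ with $\sum_h2^{h/2}\dist(t,S_h)=O(1)$ for all $t$. An expectation over $t$, unlike a supremum, can be moved inside this sum. This gives \eqref{eq:main}.

\paragraph{Choosing the Shifts.}
For $p=2$ there is a natural choice. Round $\bt$ to its nearest point in $S$, and pick shifts under which the maximizer over $S$ has the same law as the rounded $\bt$. A recent stability inequality from optimal transport (Proposition~\ref{prop:stab}) bounds the resulting $L^2$ error. This only gives a square-summable bound, which is weaker than what \eqref{eq:main} needs.

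For $p=1$, and for general $p$, we choose the shifts by a fixed-point argument. It balances the overshoot of each affine piece against the undershoot on the region assigned to that piece. Let $\phi$ be the resulting approximator to the supremum $f$. To bound the probability that $f-\phi$ is much larger than $\lambda$, we apply the $L^2$ inequality to $\max\{f,\phi+\lambda\}$, rounding only those slopes that lie within $\lambda$ of $S$. We then compare the outcome with $\phi$, cell by cell, using the Pr\'ekopa--Leindler inequality. Integrating over $\lambda$ finishes the proof.

\paragraph{The Lower Bound.}
A Euclidean ball of dimension about $2^h$ and width about $1$ is hard to sparsify at accuracy $2^{-h/2}$. We take one such ball for each $h$. Two additional Gaussian coordinates decide, with prescribed probabilities, which ball contains the maximizer.

\subsection{Discussion}\label{sec:disc}

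\paragraph{What Is Improved.}
If $\eps$ is fixed first and $T$ is then chosen adversarially, the order $1/\eps^2$ in \eqref{eq:nad} cannot be lowered. Theorem~\ref{thm:main} strengthens what is known about each $T$ as $\eps$ varies, and Theorem~\ref{thm:lower} shows that this strengthening is best possible up to constants. For instance, taking $k(\eps)$ proportional to $(m\max\{\eps,2^{-m}\})^{-2}$ on $(0,1]$ shows that the saving of $m^2$ in Corollary~\ref{cor:scales} has the right order.

\paragraph{The Choice of Norm Matters.}
At a single scale, the worst-case sizes for $L^1$ and for $L^2$ error are both $\exp(\Theta(1/\eps^2))$. Across scales the two norms behave differently. Apply Theorem~\ref{thm:lower} with $p=2$ and $k(\eps)$ proportional to $(\eps\log(1/\eps))^{-2}$ for small $\eps$. This gives a process with $\int\sqrt{\log N_2(T,\eps)}\,d\eps=\infty$. Hence \eqref{eq:main} cannot be obtained by bounding $N_1$ by $N_2$.

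\subsection{Related Work}\label{sec:rel}

\paragraph{Sparsification.}
The closest works are \cite{DNOS} and \cite{Nad}. The former introduced the problem and the use of majorizing measures for it. The latter moves each point of $T$ towards a net and controls the error by the Brascamp--Lieb inequality on the convex cells of the maximum. It also gives single-scale $L^p$ bounds.

\paragraph{Optimal Transport.}
Proposition~\ref{prop:stab} is not ours. The sharp Gaussian stability inequality for Brenier potentials appears in the work of Letrouit and Manole~\cite{LM}; see \cite{DM,OAI,Ruan} for related stability results. Appendix~\ref{app} proves the special case that we use. Bulaich Mehamdi et al.~\cite{BM} relate polyhedral approximation of a convex function to quantization of the Monge--Amp\`ere measure of its conjugate. Brunn--Minkowski inequalities were applied to interpolated cells in \cite{MDC}. Our tail estimate follows the good-$\lambda$ method of Burkholder and Gundy~\cite{BG}.

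\paragraph{The Law of the Maximizer.}
The idea of studying a supremum through the law of a random index goes back to Fernique and Talagrand; see the account in \cite{vH}. Liu~\cite{Liu} showed that Dudley's integral becomes two-sided when metric entropy is replaced by the rate-distortion function of such a law. Our chaining estimates are in the same spirit. Those works concern the expected supremum, whereas Theorem~\ref{thm:main} concerns approximation of the random variable.

\section{Preliminaries}\label{sec:prelim}

We write $\gamma$ for the standard Gaussian measure and $\|\cdot\|$ for the Euclidean norm. For a function $u$ on $\R^n$, we abbreviate $\E[u(\bg)]$ to $\E[u]$, and we put $u_\pm:=\max\{\pm u,0\}$. The logarithm $\log$ is to base two. We set $M_0:=1$ and $M_h:=2^{2^h}$ for $h\ge1$.

\subsection{Gaussian Inequalities}

\begin{proposition}[Pr\'ekopa--Leindler; see \cite{BL}]\label{prop:PL}
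Let $0<\theta<1$, and let $U_0,U_1,W\ge0$ be measurable with $W((1-\theta)x+\theta y)\ge U_0(x)^{1-\theta}U_1(y)^\theta$ for all $x,y\in\R^n$. Then $\E[W]\ge\E[U_0]^{1-\theta}\,\E[U_1]^\theta$.
\end{proposition}

This is the usual statement for Lebesgue measure, applied after multiplying the three functions by the log-concave Gaussian density.

\begin{proposition}[Brascamp--Lieb~\cite{BL}]\label{prop:BL}
If $K\subseteq\R^n$ is convex and $\gamma(K)>0$, then $\Var[v\cdot\bg\mid\bg\in K]\le\|v\|^2$ for all $v\in\R^n$.
\end{proposition}

\subsection{Suprema and Majorizing Measures}\label{sec:sup}

Let $f_T(x):=\sup_{t\in T}t\cdot x$. For a finite nonempty $S\subset\R^n$ and $c\in\R^S$, define
\[
\phi_c(x):=\max_{s\in S}\{s\cdot x+c_s\},\qquad C_s(c):=\{x:\phi_c(x)=s\cdot x+c_s\}.
\]
We call such functions \emph{max-affine}, and we call the sets $C_s(c)$ their \emph{cells}. The cells cover $\R^n$ and overlap in null sets, and $\nabla\phi_c=s$ almost everywhere on $C_s(c)$. Put
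\[
\err_p(f,S):=\inf_{c\in\R^S}\|f-\phi_c\|_{L^p(\gamma)}.
\]

\paragraph{Finite Approximation.}
Every convex Lipschitz function has the form \eqref{eq:f} with $T$ bounded. Enumerate a countable dense subset of $\{(t,m_t):t\in T\}$, and let $f_j$ be the maximum of the first $j$ affine functions. Then $f_j\uparrow f$ pointwise and in every $L^p$. At a point $x$ where all these functions are differentiable, each limit point of $\nabla f_j(x)$ is a subgradient of $f$. Hence $\nabla f_j\to\nabla f$ boundedly almost everywhere, and $\nabla f\in\overline T$ almost everywhere.

\begin{theorem}[Majorizing measures; {\cite[Theorem 2.10.1]{Tal}}]\label{thm:mm}
There is a universal constant $L$ such that every bounded nonempty $T\subset\R^n$ has subsets $S_h$ with $1\le|S_h|\le M_h$ and
\[
\sum_{h\ge0}2^{h/2}\dist(t,S_h)\le L\cdot w(T)\qquad\text{for all }t\in\overline T.
\]
\end{theorem}

To get this form, pick one point from each part of an admissible sequence of partitions. The bound passes from $T$ to $\overline T$ by Fatou's lemma. We convert sums into integrals as follows.

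\begin{lemma}\label{lem:sum}
Let $e_0,e_1,\ldots\ge0$. Let $N\ge1$ be a non-increasing function with $N(\delta)\le M_h$ whenever $\delta>e_h$. Then for $p\ge1$,
\[
\int_0^\infty\big(\delta^2\log N(\delta)\big)^{p/2}\,\frac{d\delta}{\delta}\le2^{p/2}\sum_{h\ge0}\big(2^{h/2}e_h\big)^p.
\]
\end{lemma}

\begin{proof}
Considering the least $h$ with $\delta>e_h$ shows that $(\log N(\delta))^{p/2}\le\sum_{h\ge0}2^{(h+1)p/2}\one_{\delta\le e_h}$. (If there is no such $h$, the right side is infinite.) Multiply by $\delta^{p-1}$ and integrate.
\end{proof}

\subsection{Semi-Discrete Optimal Transport}

The next lemma is standard. It says that shifts can realize any prescribed winning probabilities.

\begin{lemma}\label{lem:ot}
Let $A\subset\R^n$ be finite, and let $q$ be a probability distribution on $A$ with all $q_a>0$. The convex function $\Psi(b):=\E[\phi_b]-\sum_aq_ab_a$ on $\R^A$ has a minimizer, which is unique up to adding a constant to all coordinates. A vector $b$ is a minimizer if and only if $\nabla\phi_b(\bg)\sim q$.
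\end{lemma}

\begin{proof}
The function $\Psi$ is unchanged by adding constants. Since $\E[\phi_b]\ge\max b$, we have $\Psi(b)\ge\sum_aq_a(\max b-b_a)$, so a minimizer exists. The last assertion holds because $\partial_a\Psi(b)=\gamma(C_a(b))-q_a$.

Suppose $b$ and $b'$ are minimizers. The pointwise inequality $\phi_{(b+b')/2}\le(\phi_b+\phi_{b'})/2$ must then be an equality. So at each $x$ some index attains the maximum for both $b$ and $b'$, and $\nabla\phi_b=\nabla\phi_{b'}$ almost everywhere. Hence $\phi_b-\phi_{b'}$ is constant. Every cell has positive measure, so $b-b'$ is constant too.
\end{proof}

\begin{proposition}[Stability of potentials; see \cite{LM} and Appendix~\ref{app}]\label{prop:stab}
Let $F$ and $G$ be max-affine. If $\bY\sim\nabla F(\bg)$ and $\bZ\sim\nabla G(\bg)$ are defined on a common probability space, then
$\Var[F(\bg)-G(\bg)]\le\E\|\bY-\bZ\|^2$.
\end{proposition}

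\section{Sparsifying by Quantizing the Maximizer}\label{sec:main}

The following bound for an arbitrary set $S$ is the main step towards Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:quant}
For each $1\le p<\infty$ there is a constant $K_p$, depending only on $p$, such that for every convex Lipschitz $f:\R^n\to\R$ and every finite nonempty $S\subset\R^n$,
\[
\err_p(f,S)\le K_p\,\big\|\dist(\nabla f(\bg),S)\big\|_{L^p}.
\]
\end{theorem}

By finite approximation, we may assume that $f$ is max-affine. Let $\pi:\R^n\to S$ be a nearest-point map, with ties broken in a fixed order. Ignoring the null set on which $f$ is not differentiable, define
\[
d(x):=\dist(\nabla f(x),S),\qquad D_s:=\{x:\pi(\nabla f(x))=s\}.
\]
We need two lemmas. The first selects the shifts.

\begin{lemma}[Balanced shifts]\label{lem:balance}
For all $\kappa\in(0,1]$ and $\eta>0$, there is $c\in\R^S$ such that $u:=f-\phi_c$ satisfies
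\begin{equation}\label{eq:balance}
\int_{C_s(c)}u_-^p\,d\gamma=\eta+\kappa\int_{D_s}u_+^p\,d\gamma\qquad\text{for every }s\in S.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi_s(c)$ be the right side of \eqref{eq:balance} minus the left side. For each $c$, almost every point lies in exactly one cell, so $\Phi$ is continuous by dominated convergence. Choose $R>0$ so large that, for every $s\in S$,
\begin{align}
\E[(s\cdot\bg-R-f(\bg))_+^p]&<\eta,\label{eq:R1}\\
\E[(s\cdot\bg+R-f(\bg))_+^p]&>\eta|S|+\E[(f(\bg)-s\cdot\bg)_+^p].\label{eq:R2}
\end{align}
Consider the map sending $c\in[-R,R]^S$ to the point of this cube nearest to $c+\Phi(c)$. By Brouwer's theorem it has a fixed point $c$. At this point, $\Phi_s(c)\le0$ if $c_s=-R$, $\Phi_s(c)\ge0$ if $c_s=R$, and $\Phi_s(c)=0$ otherwise.

If $c_s=-R$, then \eqref{eq:R1} gives $\Phi_s(c)>0$, a contradiction. So $\Phi_s(c)\ge0$ for all $s$, and summing gives $\E[u_-^p]\le\eta|S|+\E[u_+^p]$. If $c_s=R$ for some $s$, then $u(x)\le f(x)-s\cdot x-R$ everywhere, and this inequality contradicts \eqref{eq:R2}. Hence $\Phi(c)=0$.
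\end{proof}

The second lemma bounds the probability that a balanced approximator falls far below $f$.

\begin{lemma}[Tail bound]\label{lem:tail}
Let $c$ and $u$ be as in Lemma~\ref{lem:balance}, and put $\theta:=1/(2p)$. For every $\lambda>0$,
\[
\gamma\big(u>(8p+1)\lambda\big)\le\frac{5\sqrt p}{\kappa^\theta\sqrt\lambda}
\Big(\E\big[d^{1/2}\one_{u_+>\lambda}\big]+\E\big[u_-^{1/2}\one_{u_->\lambda}\big]\Big).
\]
\end{lemma}

\begin{proof}
Write $\phi=\phi_c$ and $C_s=C_s(c)$, and set
\[
\Omega:=\{u>\lambda\},\qquad\alpha:=\E\big[\min\{1,d^2/\lambda^2\}\one_\Omega\big].
\]

\medskip\noindent\textbf{Step 1: A Comparison Function.}
Let $F:=\max\{f,\phi+\lambda\}$, which is max-affine. Almost everywhere, $\nabla F=\nabla f$ on $\Omega$ and $\nabla F=\nabla\phi$ off $\Omega$. Define
\[
V:=\pi(\nabla f)\ \text{ on }\Omega\cap\{d\le\lambda\},\qquad V:=\nabla F\ \text{ elsewhere}.
\]
Let $A$ be the finite support of the law of $V(\bg)$. By Lemma~\ref{lem:ot}, there is $b\in\R^A$ such that $G:=\phi_b$ satisfies $\nabla G(\bg)\sim V(\bg)$ and $\E[G]=\E[F]$. Proposition~\ref{prop:stab}, applied to the pair $(\nabla F(\bg),V(\bg))$, gives
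\begin{equation}\label{eq:GF}
\E[(G-F)^2]\le\E[d^2\one_{\Omega\cap\{d\le\lambda\}}]\le\lambda^2\alpha.
\end{equation}
So the set $B:=\{|G-F|>\lambda\}$ has $\gamma(B)\le\alpha$. Write $E_y$, for $y\in A$, for the cells of $G$. Those with $y\notin S$ have total measure $\gamma(V\notin S)\le\gamma(\Omega\cap\{d>\lambda\})\le\alpha$.

\medskip\noindent\textbf{Step 2: Pieces Whose Shift Is Too Small.}
Define
\[
J:=\{s\in A\cap S:b_s-c_s>8p\lambda\},\qquad a_s:=\gamma(E_s\setminus B),\qquad\omega_s:=\gamma(D_s\cap\Omega).
\]
Suppose that $s\in A\cap S$, that $x\in E_s\setminus B$, and that $u(x)>(8p+1)\lambda$. Then
\[
b_s-c_s\ge G(x)-\phi(x)\ge f(x)-\lambda-\phi(x)>8p\lambda,
\]
so $s\in J$. Together with Step 1, this gives $\gamma(u>(8p+1)\lambda)\le2\alpha+\sum_{s\in J}a_s$.

By the definition of $V$, we have $a_s\le\gamma(V=s)\le\omega_s+\gamma(C_s\setminus\Omega)$. If $s\in J$ and $x\in C_s\setminus\Omega$, then $F(x)=s\cdot x+c_s+\lambda$. Hence $G(x)-F(x)\ge b_s-c_s-\lambda>\lambda$, that is, $x\in B$. Thus $\sum_{s\in J}\gamma(C_s\setminus\Omega)\le\alpha$, and
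\begin{equation}\label{eq:step2}
\gamma\big(u>(8p+1)\lambda\big)\le3\alpha+\sum_{s\in J}\min\{a_s,\omega_s\}.
\end{equation}

\medskip\noindent\textbf{Step 3: Interpolating Between Cells.}
To bound the last sum we may assume $J\ne\emptyset$. Let $P_s$, for $s\in J$, be the cells of the max-affine function with slopes $s\in J$ and shifts $(1-\theta)b_s+\theta c_s$. Taking convex combinations of the linear inequalities that define the cells gives
\[
(1-\theta)E_s+\theta C_s\subseteq P_s.
\]
Fix $s\in J$, a point $x\in E_s\setminus B$, and a point $y\in C_s$ with $u(y)<0$. The function $\psi(z):=s\cdot z+b_s-f(z)$ is concave and is at most $G-f$. It satisfies
\[
\psi(x)\ge G(x)-F(x)\ge-\lambda,\qquad\psi(y)=b_s-c_s+u_-(y)>8p\lambda+u_-(y).
\]
Since $8p\theta=4$, the point $z=(1-\theta)x+\theta y\in P_s$ has $(G-f)(z)\ge3\lambda+\theta u_-(y)$. As $p\theta=1/2$, this verifies the hypothesis of Proposition~\ref{prop:PL} for
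\[
U_0=\one_{E_s\setminus B},\qquad U_1=u_-^p\one_{C_s},\qquad W=\sqrt{2p}\,(G-f-3\lambda)_+^{1/2}\one_{P_s}.
\]
By \eqref{eq:balance}, $\E[U_1]\ge\kappa\lambda^p\omega_s$. Therefore
\[
\E[W]\ge a_s^{1-\theta}(\kappa\lambda^p\omega_s)^\theta\ge\kappa^\theta\sqrt\lambda\,\min\{a_s,\omega_s\}.
\]
The cells $P_s$ overlap in null sets, so summing gives
\begin{equation}\label{eq:step3}
\sum_{s\in J}\min\{a_s,\omega_s\}\le\frac{\sqrt{2p}}{\kappa^\theta\sqrt\lambda}\,\E\big[(G-f-3\lambda)_+^{1/2}\big].
\end{equation}

\medskip\noindent\textbf{Step 4: Conclusion.}
We have $F-f=(\lambda-u)_+\le\lambda+u_-$, so $G-f-3\lambda\le(G-F-\lambda)+(u_--\lambda)$. Also $(v-\lambda)_+^{1/2}\le\lambda^{-3/2}v^2$ for all real $v$. By \eqref{eq:GF},
\[
\E\big[(G-f-3\lambda)_+^{1/2}\big]\le\sqrt\lambda\,\alpha+\E\big[u_-^{1/2}\one_{u_->\lambda}\big].
\]
Substitute this into \eqref{eq:step3} and \eqref{eq:step2}. The lemma follows because $\alpha\le\lambda^{-1/2}\E[d^{1/2}\one_\Omega]$, $\kappa\le1$, and $3+\sqrt{2p}\le5\sqrt p$.
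\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Put $\Lambda:=10\sqrt p\,(8p+1)^p$, and define $\kappa\in(0,1)$ by $\Lambda\kappa^{1-\theta}=1/2$. Thus $\kappa$ depends only on $p$. Given $\eta>0$, take $c$ and $u$ from Lemma~\ref{lem:balance}. Let $P:=\E[u_+^p]$ and $Q:=\E[d^p]$, both of which are finite. Summing \eqref{eq:balance} gives $\E[u_-^p]=\kappa P+\eta|S|$.

Multiply the inequality of Lemma~\ref{lem:tail} by $p\lambda^{p-1}$ and integrate over $\lambda>0$. Using $\int_0^vp\lambda^{p-3/2}d\lambda\le2v^{p-1/2}$ and then H\"older's inequality, we obtain
\[
P\le\Lambda\kappa^{-\theta}\Big(\E\big[d^{1/2}u_+^{p-1/2}\big]+\E[u_-^p]\Big)
\le\frac1{2\kappa}\Big(Q^\theta P^{1-\theta}+\kappa P+\eta|S|\Big).
\]
Thus $\kappa P\le Q^\theta P^{1-\theta}+\eta|S|$, which implies $P\le\max\{(2/\kappa)^{2p}Q,\ 2\eta|S|/\kappa\}$. Since $\E|u|^p\le2P+\eta|S|$, letting $\eta\to0$ gives $\err_p(f,S)^p\le2(2/\kappa)^{2p}Q$.
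\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $e_h(T):=\inf\{\err_p(f_T,S):S\subseteq T,\ 1\le|S|\le M_h\}$. Take the sets $S_h$ from Theorem~\ref{thm:mm}, and let $\bt:=\nabla f_T(\bg)\in\overline T$. By Theorem~\ref{thm:quant} and the inequality $\sum_hx_h^p\le(\sum_hx_h)^p$ for $x_h\ge0$,
\begin{equation}\label{eq:series}
\sum_{h\ge0}\big(2^{h/2}e_h(T)\big)^p
\le K_p^p\,\E\Big[\sum_{h\ge0}\big(2^{h/2}\dist(\bt,S_h)\big)^p\Big]
\le\big(K_pL\,w(T)\big)^p.
\end{equation}
Lemma~\ref{lem:sum}, applied to the numbers $e_h(T)/w(T)$, now gives \eqref{eq:mainp}. The case $p=1$ is \eqref{eq:main}.

For a general separable process, choose increasing finite sets $T_j\subseteq T$ whose maxima converge almost surely to the supremum. A Gaussian supremum with finite mean has all moments, so the convergence also holds in $L^p$. Hence $e_h(T)\le\liminf_je_h(T_j)$. Each finite subprocess can be represented in some $\R^n$, and $w(T_j)\le w(T)$. So \eqref{eq:series} extends to $T$ by Fatou's lemma.\qed

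\medskip
The shifts may be taken non-negative, as in \cite{DNOS,Nad}. Indeed $\bX_s\le\sup_t\bX_t$, so replacing each $c_s$ by $\max\{c_s,0\}$ does not increase the error at any point.

\section{Proofs of the Applications}

\subsection{Going Below $\exp(1/\eps^2)$}

\begin{proof}[Proof of Corollary~\ref{cor:scales}]
By monotonicity, the part of the integral \eqref{eq:main} over $[\eps/2,\eps]$ is at least $\frac\eps2\sqrt{\log N_1(T,\eps)}$. Hence $\sum_{j=1}^m2^{-j}\sqrt{\log N_1(T,2^{-j})}\le2C$, and at most $m/100$ of the terms exceed $200C/m$. This proves (a).

For (b), the quantity $\frac1p(\eps^2\log N_p(T,\eps))^{p/2}$ is at most the part of the convergent integral \eqref{eq:mainp} over $(0,\eps]$. That part tends to zero with $\eps$.
\end{proof}

\subsection{Sparsification by Sampling}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
The maximizer is almost surely unique and equals $\nabla f_T(\bg)$. Let $\bt$ be a further independent copy of it, and let $\boldsymbol\Sigma_h:=\{\bt_1,\dots,\bt_{M_h}\}$. Take $S_h$ from Theorem~\ref{thm:mm}, partition $T$ according to the nearest point of $S_h$, and let $q_s$ be the probability that $\bt$ lies in the part of $s$.

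Let $\bt'$ be the first of $\bt_1,\bt_2,\dots$ that lies in the same part as $\bt$. Then $\bt'$ has the same law as $\bt$, and $\|\bt-\bt'\|\le\dist(\bt,S_h)+\dist(\bt',S_h)$. The index of $\bt'$ exceeds $M_{h+1}$ with probability $\sum_sq_s(1-q_s)^{M_{h+1}}\le M_h/M_{h+1}$. Therefore
\[
\E[\dist(\bt,\boldsymbol\Sigma_{h+1})]\le2\,\E[\dist(\bt,S_h)]+\diam(T)\frac{M_h}{M_{h+1}}.
\]
Also $\dist(\bt,\boldsymbol\Sigma_0)\le\diam(T)$, and comparing $T$ with its two-point subsets gives $\diam(T)\le\sqrt{2\pi}\,w(T)$. Theorems~\ref{thm:quant} and~\ref{thm:mm} now yield $\E\sum_h2^{h/2}\err_1(f_T,\boldsymbol\Sigma_h)=O(w(T))$. Apply Lemma~\ref{lem:sum} to each outcome of the samples.
\end{proof}

\subsection{Non-Centered Processes}

\begin{proof}[Proof of Theorem~\ref{thm:noncentered}]
Let $e_h$ be the infimum of $\err_1(f,S)$ over $S\subseteq T$ with $1\le|S|\le M_h$. By Lemma~\ref{lem:sum}, it suffices to show that $\sum_h2^{h/2}e_h=O(I(f))$. The finite approximations of Section~\ref{sec:sup} satisfy $I(f_j)\to I(f)$, so by Fatou's lemma we may assume that $T$ is finite.

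Subtract from $f$ an affine piece with the largest $m_t$, and translate $T$ accordingly. This changes neither $e_h$ nor $I(f)$. Now $0\in T$, $m_0=0$, all $m_t\le0$, and $f\ge0$. With $\bt:=\nabla f(\bg)$, we have
\[
I(f)=\E[f]+\E|m_{\bt}|.
\]
If $I(f)=0$, then $f=0$ and there is nothing to prove. Otherwise rescale so that $I(f)=1$.

We use the standard device of slicing by the mean. For $j\ge0$, let $T_j:=\{t\in T:|m_t|\le2^j\}$. Since $f_{T_j}\le f+2^j$, we have $w(T_j)\le2^{j+1}$. We claim also that
\begin{equation}\label{eq:norm}
\|t\|\sqrt{j+1}=O(2^j)\qquad\text{for all }t\in T_j.
\end{equation}
This is clear unless $r:=2^j/\|t\|$ is at most $\sqrt{j+1}/2$. In that case, for a universal $c>0$,
\[
1\ge\E[f]\ge\E[(t\cdot\bg-2^j)_+]\ge\|t\|\Pr[N(0,1)\ge r+1]\ge c\|t\|e^{-r^2}.
\]
So $\|t\|=O(e^{j/4})$, which gives \eqref{eq:norm}.

Let $S_{j,h}\subseteq T_j$ be the sets that Theorem~\ref{thm:mm} provides for $T_j$. Put
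\[
S_0:=\{0\},\qquad S_{h+1}:=\{0\}\cup\bigcup_{0\le j<2^h}S_{j,h},
\]
so that $|S_{h+1}|\le1+2^hM_h\le M_{h+1}$. Let $t\in T_j$. Then $\dist(t,S_{h+1})$ is at most $\dist(t,S_{j,h})$ if $2^h>j$, and it is always at most $\|t\|$. Using \eqref{eq:norm},
\[
\sum_{h\ge0}2^{h/2}\dist(t,S_h)\le\sqrt2\,L\,w(T_j)+O\big(\|t\|\sqrt{j+1}\big)=O(2^j).
\]
The least $j$ with $t\in T_j$ satisfies $2^j\le1+2|m_t|$. Taking $t=\bt$ and using $\E|m_{\bt}|\le1$, we get $\sum_h2^{h/2}\E[\dist(\bt,S_h)]=O(1)$. Theorem~\ref{thm:quant} with $p=1$ completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{A Single Scale}

The single-scale lower bound $\exp(\Omega(1/\eps^2))$ is due to Nadimpalli~\cite[Theorem 2]{Nad}. We need a bound of that strength in which the error is counted only on a thin shell. Recall that $\bR=\|\bg\|$ satisfies
\begin{equation}\label{eq:chi}
\E[(\bR-\sqrt n)^2]\le\E[(\bR^2-n)^2]/n=2.
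\end{equation}

\begin{lemma}\label{lem:ball}
There is a universal $c_1>0$ with the following property. Let $n\ge32$ and $W_n:=[\sqrt n-2,\sqrt n+2]$. Let $S$ be a subset of the unit ball of $\R^n$ with $\log|S|\le n/16$. Then for every $c\in\R^S$, the function $u(x):=\|x\|-\phi_c(x)$ satisfies $\E[|u(\bg)|\one_{\|\bg\|\in W_n}]\ge c_1$.
\end{lemma}

\begin{proof}
Write $\bg=\bR\bo$, where $\bo$ is uniform on the unit sphere and independent of $\bR$. We have
\[
\E[\bR]\,\E[f_S(\bo)]=w(S)\le\sqrt{2\ln|S|}\le\sqrt{n/8},
\]
and $\E[\bR]\ge\sqrt n-\sqrt2\ge\frac34\sqrt n$ by \eqref{eq:chi}. So $\E[f_S(\bo)]\le1/2$.

For a unit vector $\omega$ and $0\le r<r'$, we have $u(r'\omega)-u(r\omega)\ge(r'-r)(1-f_S(\omega))$. Let $\bR'$ be an independent copy of $\bR$. Then
\[
2\,\E\big[|u(\bg)|\one_{\bR\in W_n}\big]
\ge\E\big[|u(\bR\bo)-u(\bR'\bo)|\one_{\bR,\bR'\in W_n}\big]
\ge\tfrac12\,\E\big[|\bR-\bR'|\one_{\bR,\bR'\in W_n}\big].
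\]
The last expectation is positive for each $n$. It has a positive limit as $n\to\infty$, because $\bR-\sqrt n$ converges in law to $N(0,1/2)$.
\end{proof}

\subsection{All Scales at Once}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $h\ge1$, let $\eta_h:=\sup\{\eps:k(\eps)\ge2^{h-1}\}$, with $\sup\emptyset:=0$. If $\eps<\eta_h$, then $2^h\le2k(\eps)$. Summing a geometric series gives
\[
\sum_{h\ge1}(2^{h/2}\eta_h)^p=\int_0^\infty p\eps^{p-1}\sum_{h:\,\eps<\eta_h}2^{hp/2}\,d\eps\le4p\,2^{p/2}\le6^p.
\]
So the numbers $q_h:=(2^{h/2}\eta_h/6)^p$ sum to at most $1$. Let $H:=\{h:q_h>0\}$, which is finite if $k$ is bounded. If $H$ is empty the theorem is vacuous, so assume it is not.

\medskip\noindent\textbf{Step 1: The Process.}
For $h\in H$, put $a_h:=q_h+2^{-h/8}/12$ and $n_h:=16\cdot2^h$. Since $\sum_ha_h\le2$, we can choose non-overlapping intervals in $[0,2]$ of lengths $a_h$. Let $\theta_h$ be their midpoints, and set
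\[
y_h:=2304\,(\theta_h,-\theta_h^2/2)\in\R^2.
\]
In the orthogonal sum $\R^2\oplus\bigoplus_{h\in H}\R^{n_h}$, let $T$ consist of all vectors $y_h+v$ with $h\in H$, $v\in\R^{n_h}$ and $\|v\|\le n_h^{-1/2}$. Let $\bz$ and $\bg^{(h)}$ be independent standard Gaussian vectors in the summands, and put $\bR_h:=\|\bg^{(h)}\|$. Then
\begin{equation}\label{eq:supT}
\sup_{t\in T}\bX_t=\sup_{h\in H}\Big\{y_h\cdot\bz+\frac{\bR_h}{\sqrt{n_h}}\Big\}.
\end{equation}
By \eqref{eq:chi}, $0<w(T)\le\sup_h\|y_h\|\cdot\E\|\bz\|+1+\sum_h\sqrt{2/n_h}=O(1)$.

\medskip\noindent\textbf{Step 2: Each Ball Wins Often Enough.}
Fix $h\in H$. For $z\in\R^2$ with $z_2>0$, write $\xi=z_1/z_2$, and let
\[
A_h:=\{z:1\le z_2\le2,\ |\xi-\theta_h|\le a_h/8\}.
\]
This is a subset of $[0,4]\times[1,2]$ of area $3a_h/8$. So $\Pr[\bz\in A_h]\ge c_0a_h$ for a universal $c_0\in(0,1)$. For $z\in A_h$ and $j\in H\setminus\{h\}$, we have $|\xi-\theta_j|\ge\frac38(a_h+a_j)$. Therefore
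\[
(y_h-y_j)\cdot z=1152\,z_2\big((\xi-\theta_j)^2-(\xi-\theta_h)^2\big)\ge144(a_h+a_j)^2\ge2^{-h/4}+2^{-j/4}.
\]
Let $\mathcal E_h$ be the event that $\bz\in A_h$ and that $\bR_j/\sqrt{n_j}\le1+2^{-j/4}$ for all $j\in H\setminus\{h\}$. This event does not depend on $\bg^{(h)}$. By \eqref{eq:chi} and Markov's inequality,
\[
\Pr[\mathcal E_h]\ge c_0a_h\Big(1-\frac18\sum_{j\ge1}2^{-j/2}\Big)\ge\frac{c_0q_h}2.
\]
If $\bR_h\in W_{n_h}$, then $\bR_h/\sqrt{n_h}\ge1-2^{-h/4}$. So on $\mathcal E_h\cap\{\bR_h\in W_{n_h}\}$, the supremum \eqref{eq:supT} is attained at $h$.

\medskip\noindent\textbf{Step 3: The Error.}
Let $\boldsymbol\phi$ be any shifted maximum over at most $M_h=2^{n_h/16}$ points of $T$. Fix all the Gaussian vectors other than $\bg^{(h)}$ so that $\mathcal E_h$ holds. As a function of $\bg^{(h)}$, the quantity $\sqrt{n_h}(\boldsymbol\phi-y_h\cdot\bz)$ is max-affine with at most $M_h$ slopes, all in the unit ball. Lemma~\ref{lem:ball} and Jensen's inequality give
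\[
\E\Big|\sup_{t\in T}\bX_t-\boldsymbol\phi\Big|^p\ge\frac{c_0q_h}2\Big(\frac{c_1}{\sqrt{n_h}}\Big)^p\ge\Big(\frac{c_0c_1\eta_h}{48}\Big)^p.
\]
Since $w(T)=O(1)$, there is a universal $c>0$ such that $N_p(T,c\eta_h)>M_h$ for all $h\in H$.

Finally, suppose $k(\eps)\ge1$, and choose $h\ge1$ with $2^{h-1}\le k(\eps)<2^h$. Then $\eps\le\eta_h$, so $h\in H$ and $\log N_p(T,c\eps)>2^h>k(\eps)$.
\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:stab}}\label{app}

The argument combines three known ideas: Liu's lifting to a permutation-invariant process~\cite{Liu}, Nadimpalli's use of the Brascamp--Lieb inequality on cells~\cite{Nad}, and the fact that the fluctuations of an empirical transport cost are governed by the potential~\cite{dBL}.

\medskip\noindent\textbf{Step 1: The Lifted Inequality.}
For $x,y\in(\R^n)^m$, let $\mathcal A_y(x):=\max_\sigma\langle\sigma x,y\rangle$, where $\sigma$ ranges over the permutations of the $m$ blocks. Let $\vec\bg=(\bg_1,\dots,\bg_m)$ be standard Gaussian. We claim that
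\begin{equation}\label{eq:lift}
\Var[\mathcal A_y(\vec\bg)-\mathcal A_z(\vec\bg)]\le\|y-z\|^2\qquad\text{for all }y,z\in(\R^n)^m.
\end{equation}
By continuity we may assume that the blocks of $y$ are distinct. Put $v:=z-y$. For all but finitely many $r\in[0,1]$, the blocks of $y+rv$ are distinct. For such $r$, the maximizing permutation $\boldsymbol\sigma_r$ in $\mathcal A_{y+rv}(\vec\bg)$ is almost surely unique. By symmetry, $\boldsymbol\sigma_r\vec\bg$ has the law of $\vec\bg$ conditioned on the convex cone $\{x:\langle x,y+rv\rangle=\mathcal A_{y+rv}(x)\}$. So $\Var\langle\boldsymbol\sigma_r\vec\bg,v\rangle\le\|v\|^2$ by Proposition~\ref{prop:BL}. Since
\[
\mathcal A_z(\vec\bg)-\mathcal A_y(\vec\bg)=\int_0^1\langle\boldsymbol\sigma_r\vec\bg,v\rangle\,dr,
\]
Minkowski's inequality gives \eqref{eq:lift}.

\medskip\noindent\textbf{Step 2: Projecting to One Block.}
For each $m$, choose pairs $(y_i,z_i)_{i\le m}$ in the finite support of $(\bY,\bZ)$, so that their empirical law converges to the law of $(\bY,\bZ)$ as $m\to\infty$. For $x\in\R^n$, define
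\[
\boldsymbol\Delta_m(x):=\mathcal A_y(x,\bg_2,\dots,\bg_m)-\mathcal A_y(0,\bg_2,\dots,\bg_m),\qquad F_m(x):=\E[\boldsymbol\Delta_m(x)].
\]
Define $G_m$ from $z$ in the same way. By Bessel's inequality, $\Var[\boldsymbol U]\ge\sum_i\Var[\E[\boldsymbol U\mid\bg_i]]$ for every square-integrable function $\boldsymbol U$ of $\vec\bg$. The function $\mathcal A_y-\mathcal A_z$ is symmetric in the blocks, so \eqref{eq:lift} yields
\begin{equation}\label{eq:proj}
\Var[F_m(\bg)-G_m(\bg)]\le\frac1m\sum_{i=1}^m\|y_i-z_i\|^2\longrightarrow\E\|\bY-\bZ\|^2.
\end{equation}

\medskip\noindent\textbf{Step 3: Identifying the Limit.}
Let $q$ be the law of $\bY$, let $A$ be its support, and let $\Psi$ be as in Lemma~\ref{lem:ot}. Discarding the pieces of $F$ with null cells does not change $F$. So up to an additive constant $F=\phi_{b^*}$, where $b^*$ is the unique minimizer of $\Psi$ on the hyperplane $\sum_ab_a=0$.

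Let $m_a:=|\{i:y_i=a\}|$, and fix $x\in\R^n$. Linear programming duality for the assignment problem gives $\mathcal A_y(x,\bg_2,\dots,\bg_m)=m\cdot\min_b\Psi_m^x(b)$, where $b$ ranges over the same hyperplane and
\[
\Psi_m^x(b):=\frac1m\Big(\phi_b(x)+\sum_{i=2}^m\phi_b(\bg_i)-\sum_{a\in A}m_ab_a\Big).
\]
These convex functions are uniformly Lipschitz in $b$. By the law of large numbers, they almost surely converge to $\Psi$ locally uniformly. Hence their minimizers $b_m^x$ converge to $b^*$. Using $b_m^x$ and $b_m^0$ as competitors in each other's problems gives
\[
\phi_{b_m^x}(x)-\phi_{b_m^x}(0)\le\boldsymbol\Delta_m(x)\le\phi_{b_m^0}(x)-\phi_{b_m^0}(0).
\]
So $\boldsymbol\Delta_m(x)\to F(x)-F(0)$ almost surely. Since $|\boldsymbol\Delta_m(x)|\le\|x\|\max_{a\in A}\|a\|$, dominated convergence shows that $F_m\to F-F(0)$ pointwise and in $L^2(\gamma)$. Likewise $G_m\to G-G(0)$. Passing to the limit in \eqref{eq:proj} proves the proposition.\qed

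\end{document}
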